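\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Replication is a boundary effect in large-budget optimal designs for Mat\'ern regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

A simulation budget can be spent on many noisy observations or on a few replicated ones. We ask which of the two is chosen by the design of smallest integrated mean squared error, when both the sites and the allocation are free. The main result holds for Mat\'ern kernels of any regularity $\nu$, in any dimension $d$, with any smooth positive noise variance. Once the budget $T$ is large enough, the optimal design measure has a continuous positive density outside a boundary layer of width $O(T^{-1/(2\nu+d)})$. For $\nu\le1$ it has no interior atom at any budget, and this fails for every $\nu>1$. For the Mat\'ern-$\frac32$ kernel on an interval, both endpoints are atoms and the order of the layer is sharp. As an application, at a fixed large budget the cost of using only $n$ distinct sites is of exact order $n^{-1-2\nu/d}$.

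\paragraph{Keywords:} optimal design, replication, stochastic kriging, Mat\'ern kernel, obstacle problem.

\section{Introduction}

The output of a stochastic simulator can be made more accurate by running it several times at the same input. When the outputs are used to fit a Gaussian process, every such replicate uses a run that could have explored a new input.

Le Gratiet and Garnier \cite{LG} study this conflict for the Integrated Mean Squared Error (IMSE). They spread a fixed budget over $n$ random sites and compute the limit of the IMSE as $n\to\infty$. They also give the best allocation of replicates to given sites when the covariance matrix is diagonal, and leave the general allocation problem open. Their first result covers designs that have a density, and their second concerns designs made of atoms. Both kinds are probability measures on the input domain, and the IMSE is defined for all such measures. We ask of which kind its minimizer is.

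In the simulation literature, Ankenman, Nelson and Staum \cite{ANS} allocate replicates to fixed sites, and Wang and Haaland \cite{WH} discuss replication through upper bounds on the error. The closest work is that of Binois, Huang, Gramacy and Ludkovski \cite{BHGL}. They give a condition under which the next run of a sequential design should be a replicate. They also report that, with constant noise, replicates occur in practice mostly at the edges of the domain.

In design theory, optimal measures are characterized by equivalence theorems \cite{KW,Ch}. With finitely many parameters there is always an optimal measure with finite support, see for instance \cite{NPVW}. For infinite-dimensional Gaussian priors, M\"akinen, Duncan and Helin \cite{MDH} recently proved that the criterion is convex in the measure and computed its first variation. We know of no earlier result that decides whether the minimizer for a Mat\'ern prior is discrete or diffuse.

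Our main result is that for a large budget it is diffuse, except in a thin layer along the boundary. This gives a theoretical counterpart to the observation of \cite{BHGL}. It cannot be read from the asymptotics of the IMSE, because finitely supported designs come arbitrarily close to the optimum at every budget. It also depends on the regularity being finite: for the Gaussian kernel on an interval with constant noise, optimal designs have finite support at every budget.

Section \ref{model} introduces the model and the optimality condition. Section \ref{main} states the main theorem and finds the regularity up to which interior replication is never optimal. Section \ref{examples} treats three usual kernels, and Section \ref{appli} computes the cost of limiting the number of sites. The two longer proofs are in the appendices.

\section{Gaussian process regression with a divisible budget}\label{model}

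Let $D\subset\R^d$ be compact and convex with non-empty interior. The objective function is modeled by a centered Gaussian process $Z$ with Mat\'ern covariance $k(x-x')$:
\[
\hat k(\omega)=(\theta^2+|\omega|^2)^{-s},\qquad s=\nu+d/2,\qquad \nu,\theta>0 .
\]
The process is mean square differentiable exactly when $\nu>1$. One run at $x$ has noise variance $\sigma_\varepsilon^2(x)$, and errors are averaged with the measure $d\eta=\eta(x)1_D(x)\,dx$. We assume that $\sigma_\varepsilon^2$ and $\eta$ are smooth positive functions on $\R^d$, constant outside a compact set. We write $\|\cdot\|_D$ and $\jb{\cdot,\cdot}_D$ for the norm and inner product of $L^2(d\eta)$.

A \emph{design} is a probability measure $\mu$ on $D$, which gives the distribution of the budget $T$. With the reduced noise variance $\tau=\sigma_\varepsilon^2/T$ of \cite{LG}, its \emph{precision measure} is $V=\mu/\tau$. Put $L=(\theta^2-\Delta)^s$ and
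\[
\Q(\varphi,\psi)=\jb{L\varphi,\psi}+\int\varphi\psi\,dV,\qquad \Q(\varphi)=\Q(\varphi,\varphi),\qquad \varphi,\psi\in H^s(\R^d).
\]
Let $G$ be the reproducing kernel of $\Q$ and $G_y=G(\cdot,y)$. Then
\begin{equation}\label{green}
LG_y+G_yV=\delta_y,\qquad G(x,y)=k(x-y)-\int k(x-z)G(z,y)\,dV(z).
\end{equation}
We define
\[
\mathrm{IMSE}=I(V)=\int G(y,y)\,d\eta(y),\qquad h(x)=\|G_x\|_D^2 .
\]

If $T_i$ runs are made at $x_i$, then $V=\sum_iT_i\delta_{x_i}/\sigma_\varepsilon^2(x_i)$ and $G(x,x)$ is the mean squared error of the best linear unbiased predictor. If $\tau$ is constant and $\mu$ has full support, then on $D$ the function $G(x,x)$ is the limit $\sum_p\frac{\tau\lambda_p}{\tau+\lambda_p}\phi_p(x)^2$ of \cite[Theorem 1]{LG}.

We will compare two precision measures $V_1,V_2$ as follows. Let $W=V_1-V_2$ and $X_y=G_{2,y}-G_{1,y}$. The reproducing property gives
\begin{equation}\label{ident}
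\Q_1(X_y,\varphi)=\int G_{2,y}\,\varphi\,dW,\qquad \Q_2(X_y,\varphi)=\int G_{1,y}\,\varphi\,dW .
\end{equation}
Taking $\varphi=G_{1,y}$ and $\varphi=X_y$ in the first identity and adding, we get $X_y(y)+\Q_1(X_y)=\int G_{2,y}^2\,dW$. Hence
\begin{equation}\label{breg}
I(V_1)-I(V_2)=-\int h_2\,dW+\int\Q_1(X_y)\,d\eta(y),\qquad 0\le\Q_1(X_y)\le C\|W\|_{H^{-s}}^2 .
\end{equation}
The last bound follows from (\ref{ident}) because $H^s$ is an algebra.

\begin{prop}\label{equiv}
For every $T>0$ there is a unique design $\mu_T$ that minimizes the IMSE. It is characterized by the existence of a constant $\beta$ such that
\begin{equation}\label{kw}
h\le\beta\tau\ \text{ on }D,\qquad h=\beta\tau\ \text{ on }\supp\mu_T .
\end{equation}
Moreover $0<\beta\le I(0)$.
\end{prop}

\emph{Proof.} This is the usual equivalence argument. Weak convergence of measures on $D$ implies convergence in $H^{-s}$, so $I$ is continuous by (\ref{breg}) and has a minimizer. Along a segment issued from $V_2$, the last term of (\ref{breg}) is non-negative and of second order. So $V_2$ is optimal if and only if $\int h_2\,dW\le0$ for every competing design. This is (\ref{kw}) with $\beta=\int h\,dV>0$, and the choice $V_1=0$ in (\ref{breg}) gives $\beta\le I(0)$.

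If $V_1$ and $V_2$ are both optimal, then $X_y=0$ for almost every $y\in D$, and by continuity for every $y\in D$. By (\ref{ident}), $G_{2,y}W=0$. Since $G_2(y,y)>0$, the measure $W$ vanishes near every point of $D$. $\blacksquare$

\paragraph{Remark 1} Divide the budget into $n$ observations of variance $n\tau(x)$ each, as in \cite{LG}, and place them optimally. By continuity and uniqueness, their empirical measure tends to $\mu_T$ as $n\to\infty$. An atom of $\mu_T$ is therefore a point at which a fixed share of the budget accumulates, however finely the budget is divided. This is what we mean by replication.

\section{Structure of the optimal design}\label{main}

Let $\pi_\infty$ be the probability density on $D$ proportional to
\[
\sigma_\varepsilon(x)^{\frac{4\nu}{4\nu+d}}\;\eta(x)^{\frac{2\nu+d}{4\nu+d}} .
\]

\begin{theo}\label{bulk}
Let $d\ge1$, $\nu>0$ and $0<\epsilon<1$. There are constants $R,C,T_0$ such that for every $T\ge T_0$, the restriction of $\mu_T$ to the non-empty set
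\[
D_T=\{x\in D:\ \dist(x,\partial D)>R\,T^{-1/(2\nu+d)}\}
\]
is absolutely continuous, with a continuous density $\pi_T$. Furthermore,
\[
\sup_{D_T}\Big|\frac{\pi_T}{\pi_\infty}-1\Big|\le\epsilon,\qquad \mu_T(D\setminus D_T)\le C\,T^{-1/(2\nu+d)} .
\]
\end{theo}

We outline the argument here and give the details in Appendix \ref{A}.

\medskip
\emph{Sketch of Proof.} We change the unit of length so that $\beta\tau$ becomes a slowly varying function $\rho$ of order one. The optimality condition says that $u=\rho-h$ is non-negative on $D$ and that $uV=0$. From this alone we deduce that $\Q$ controls the $L^2$ norm on $D$ and that $V$ is bounded on unit balls.

Next we add the two identities (\ref{ident}), with a slowly varying weight, to compare $V$ with a constant density $v_0$. Far from the boundary, this shows that $u$ is small and that $V$ is weakly close to $v_0$. At this stage $V$ could still consist of many small atoms.

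To exclude them we show that $u$ solves an obstacle problem of order $2s$,
\[
Lu=2\rho V-f,\qquad u\ge0,\qquad uV=0 .
\]
The function $f$ depends on $V$, but it is close to a positive constant at all scales at which $V$ has bounded averages. If $u$ were positive somewhere, a second change of scale would produce a non-zero bounded solution of this problem on $\R^d$ with constant $f$. There is no such solution. So $u$ vanishes identically far from the boundary, and the equation then gives the density of $V$. $\blacksquare$

\paragraph{Remark 2} For large $T$, the allocation of \cite[Proposition 3]{LG} is asymptotically linear in $\sigma_\varepsilon$. The exponent of $\sigma_\varepsilon$ in $\pi_\infty$ is smaller than one and tends to one as $\nu\to\infty$. Power laws of this kind are familiar from asymptotic design in kernel smoothing \cite{CHT}. The point of Theorem \ref{bulk} is that the exact minimizer, at a finite budget, has no singular part in $D_T$.

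\medskip
For small budgets interior replication can be optimal, and the next theorem says for which kernels. Let $h_0(x)=\int k(x-y)^2\,d\eta(y)$, which is the function $c(x)$ of \cite{LG}.

\begin{theo}\label{thresh}
If $\nu\le1$, then for every $T>0$ the design $\mu_T$ has no atom in the interior of $D$.

If $\nu>1$, and $h_0/\sigma_\varepsilon^2$ has a unique maximum on $D$ which is interior and non-degenerate, then $\mu_T$ is a single interior atom for all small $T$.
\end{theo}

For every $\nu>1$ the second hypothesis holds when $\sigma_\varepsilon^2(x)=\exp(A|x-x_0|^2)$ on $D$, with $x_0$ interior and $A$ large. So the threshold $\nu=1$ is sharp in every dimension.

\medskip
\emph{Proof.} For $\nu\le1$ we adapt a second difference argument used for interaction energies in \cite{BCLR}. Let $x_0\in\supp V$ be an interior point of $D$ and put $\psi(x)=\jb{G_x,G_{x_0}}_D$. By (\ref{green}), $\psi=k*m$ for the finite signed measure $m=G_{x_0}\,d\eta-\psi V$. This measure has $m\{x_0\}=-h(x_0)V\{x_0\}$.

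Fix a unit vector $e$ and write $\nabla_t^2\psi(x)=\psi(x+te)+\psi(x-te)-2\psi(x)$. We have $2\psi-h(x_0)\le h\le\beta\tau$ on $D$, with equalities at $x_0$. Therefore $\nabla_t^2\psi(x_0)\le Ct^2$.

Let $b(t)=-\nabla_t^2k(0)$. Since $\hat k\ge0$, we have $|\nabla_t^2k|\le b(t)$ everywhere. Since $\int|\omega|^2\hat k=\infty$, we have $b(t)/t^2\to\infty$ as $t\to0$. Finally $\nabla_t^2k(z)=O(t^2)$ for each $z\ne0$. By dominated convergence,
\[
h(x_0)V\{x_0\}=\lim_{t\to0}\frac{\nabla_t^2\psi(x_0)}{b(t)}\le0 ,
\]
so $x_0$ is not an atom.

If $\nu>1$, then $k\in C^2$. As $T\to0$ the mass of $V$ tends to zero, and (\ref{green}) gives $h\to h_0$ in $C^2(D)$. For small $T$ the function $h/\sigma_\varepsilon^2$ then has a single maximizer, which is interior. By (\ref{kw}) this point carries $\mu_T$. $\blacksquare$

\section{Examples of optimal designs on an interval}\label{examples}

In this section $D=[0,1]$.

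\paragraph{Example 1 (The exponential kernel)} Here $\nu=1/2$. No point of $(0,1)$ is ever replicated. For large $T$ the design has a positive density outside layers of width $O(T^{-1/2})$. When $\eta$ is constant, the limiting density is proportional to $\sigma_\varepsilon^{2/3}$.

\paragraph{Example 2 (The Mat\'ern-$\frac32$ kernel)} If $\sigma_\varepsilon$ and $\eta$ are constant, then $h_0'(x)$ is proportional to $k(x)^2-k(1-x)^2$. By Theorem \ref{thresh} and symmetry, a small budget is spent entirely at $1/2$. By Theorem \ref{bulk} this atom dissolves at a finite budget. For large budgets replication takes place at the endpoints, whatever $\sigma_\varepsilon$ and $\eta$.

\begin{theo}\label{edge}
Let $D=[0,1]$ and $\nu=3/2$. There is $c>0$ such that for all large $T$,
\[
\mu_T\{0\}\ge cT^{-1/4},\qquad \mu_T\{1\}\ge cT^{-1/4},
\]
and no other point of $\supp\mu_T$ lies within distance $cT^{-1/4}$ of an endpoint.
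\end{theo}

The proof is in Appendix \ref{B}. For this kernel, the width of the layer and the bound on the replicated share in Theorem \ref{bulk} both have the right order.

\paragraph{Example 3 (The Gaussian kernel)} Take a constant noise variance. Condition (\ref{kw}) is necessary for any continuous kernel, by the same proof with the total variation of $W$ in (\ref{breg}). For the Gaussian kernel, the second formula of (\ref{green}) shows that $h$ is analytic on $\R$ and tends to zero at infinity. It can therefore equal $\beta\tau$ at only finitely many points of $[0,1]$. By this classical argument, every optimal design consists entirely of replicates, at every budget.

\section{Application to the number of distinct sites}\label{appli}

The cost of fitting the model grows with the number of distinct sites, so it is useful to know what is lost by limiting it. Let $\mathrm{IMSE}_n^*$ be the smallest IMSE of a design with at most $n$ support points, and let $\mathrm{IMSE}_\infty^*$ be that of $\mu_T$. In Example 3, and in the second case of Theorem \ref{thresh}, the two are equal from some $n$ on. For Mat\'ern kernels and large budgets they never are.

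\begin{prop}
Fix $T\ge T_0$. There are $c,C>0$, depending on $T$, such that for all $n\ge1$,
\[
c\,n^{-1-2\nu/d}\le \mathrm{IMSE}_n^*-\mathrm{IMSE}_\infty^*\le C\,n^{-1-2\nu/d}.
\]
\end{prop}

\emph{Proof.} We use (\ref{breg}) with $V_2=\mu_T/\tau$, together with standard arguments from quadrature theory.

For the lower bound, choose a cube $B\subset D_T$ such that $G_2\ge c$ on $B\times B$. Let $V_1$ have at most $n$ sites. Divide $B$ into between $2n$ and $Cn$ equal cubes, and put a rescaled non-negative bump of height one in each open cube that contains no site. The sum $\varphi$ of these bumps vanishes on $\supp V_1$, so $\Q_1(\varphi)\le Cn^{2s/d}$. By Theorem \ref{bulk}, $\int\varphi\,dV_2\ge c$. Now (\ref{ident}) and the Cauchy--Schwarz inequality give $\Q_1(X_y)\ge cn^{-2s/d}$ for $y\in B$. Since $\int h_2\,dW\le0$ and $2s/d=1+2\nu/d$, the lower bound follows.

For the upper bound we use the partition theorem of Birman and Solomyak \cite{BS}. For a finite measure $V_2$ on a cube and for $\alpha>0$, it provides for each $n$ a partition into at most $n$ cubes $B$ with $V_2(B)|B|^\alpha\le Cn^{-1-\alpha}$. Take $\alpha=\nu/d$. By Carath\'eodory's theorem, we can replace $V_2$ on each $B$ by a bounded number of atoms in $\bar B\cap\supp V_2$, keeping the integrals of $\tau$ and of the polynomials of degree less than $s$. The result $V_1$ comes from a design with at most $Cn$ sites, and $\int h_2\,dW=\beta\int\tau\,dW=0$. Let $|\varphi|_{s,B}$ be the Sobolev--Slobodeckij seminorm of order $s$ on $B$. The Bramble--Hilbert lemma gives
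\[
\Big|\int\varphi\,dW\Big|\le C\sum_BV_2(B)|B|^{\nu/d}|\varphi|_{s,B}\le Cn^{-1/2-\nu/d}\|\varphi\|_{H^s},
\]
and (\ref{breg}) concludes the proof. $\blacksquare$

\section{Conclusion}

For a Mat\'ern kernel, the IMSE calls for replication at a fixed interior point only if the process is differentiable, and even then only below a finite budget. For large budgets any replication is confined to a layer that receives a share $O(T^{-1/(2\nu+d)})$ of the runs.

These results concern a divisible budget, with a known kernel and a known noise variance. They do not address the use of replicates to estimate the noise. The constants $R$ and $T_0$ come from a compactness argument and are not explicit. We have shown that the layer contains atoms only for $d=1$ and $\nu=3/2$, and we have not treated tensorised kernels.

\appendix

\section{Proof of the main theorem}\label{A}

We write $\jb x=(1+|x|^2)^{1/2}$ and $B_t=B(0,t)$. The budget is assumed large, and the constants $c,C$ do not depend on it. We fix
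\[
0<\gamma<\min(\nu,1),\qquad s<a<2s .
\]
Recall that $H^s\subset C^\gamma$ and that finite measures belong to $H^{-s}$.

\subsection{Proof of Theorem \ref{bulk}: the change of scale}

Define $\ell$ by $\ell^{4\nu+d}=\beta/T$. By Proposition \ref{equiv}, $\ell\to0$ as $T\to\infty$. We replace $x$ by $x/\ell$, $D$ by $D/\ell$, $\theta$ by $\ell\theta$, the density $\eta$ by $\eta(\ell\,\cdot)$, and $V$ by $\ell^{2\nu}$ times its image. Then $G$ is multiplied by $\ell^{-2\nu}$ and $h$ by $\ell^{-4\nu-d}$. We keep the same letters for the new objects. With $\rho=\sigma_\varepsilon^2(\ell\,\cdot)$ and $u=\rho-h$, we have
\begin{equation}\label{scaled}
u\ge0\ \text{ on }D,\qquad u=0\ \text{ on }\supp V,\qquad T=\ell^{-2\nu}\int\rho\,dV .
\end{equation}

We need three standard properties of $L$. The third is a polynomial version of the conjugation method of Combes and Thomas \cite{CT}.

\begin{lem}\label{L}
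The following hold uniformly in $\theta\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\phi$ is a Schwartz function and $\phi_t=t^{-d}\phi(\cdot/t)$, then $|L\phi_t(x)|\le C(t+|x|)^{-d-2s}$ for $0<t\le1$.
\item[(b)] If $L\varphi$ is a measure on $B_2$, then
\[
\|\varphi\|_{H^s(B_1)}\le C\Big(|L\varphi|(B_2)+\sup_{B_2}|\varphi|+\int|\varphi|\jb x^{-d-2s}dx\Big).
\]
\item[(c)] If $w(x)=\jb{\kappa x}^{-a}$, then $\|wLw^{-1}-L\|_{H^s\to H^{-s}}\to0$ as $\kappa\to0$.
\end{enumerate}
\end{lem}

\emph{Proof.} Away from the origin, the convolution kernel of $L$ is smooth and bounded by $C|x|^{-d-2s}$. By scaling, $C$ does not depend on $\theta$. Splitting this kernel with a cutoff supported in $B_{1/4}$, we write $L=L_0+L_1$. Here $L_0$ is an elliptic pseudodifferential operator of order $2s$ with uniform symbol bounds, and $L_1$ is the convolution with a function bounded by $C\jb x^{-d-2s}$.

This gives (a) for $t=1$, and the general case follows by replacing $\theta$ with $t\theta$. Part (b) is the interior elliptic estimate for $L_0\varphi=L\varphi-L_1\varphi\in H^{-s}(B_2)$.

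For (c), the kernel of $wL_iw^{-1}-L_i$ is that of $L_i$ multiplied by $w(x)/w(x')-1$. For $|x-x'|\le1$ this factor and all its derivatives are $O(\kappa)$, so the operator with $i=0$ has norm $O(\kappa)$. In general the factor is bounded by $(1+\kappa|x-x'|)^a-1$. By Young's inequality, the $L^2$ norm of the operator with $i=1$ is at most $C\int\jb z^{-d-2s}\big((1+\kappa|z|)^a-1\big)dz$. This tends to zero because $a<2s$. $\blacksquare$

\subsection{Proof of Theorem \ref{bulk}: the a priori bounds}

\begin{lem}\label{apriori}
For all $\varphi\in H^s$ and $x\in\R^d$, with $\varrho(x)=1+\dist(x,D)$,
\begin{gather}
\|\varphi\|_D^2\le C\Q(\varphi),\qquad \|\varphi\|_{C^\gamma(B(x,1))}\le C\varrho(x)^\nu\Q(\varphi)^{1/2},\label{coer}\\
h(x)\le CG(x,x)\le C\varrho(x)^{2\nu},\qquad V(B(x,1))\le C.\label{mass}
\end{gather}
\end{lem}

\emph{Proof.} Let $1\le R\le1/\ell$, $z\in D$ and $B=B(z,3R)$. By convexity, $B\cap D$ contains a ball of radius $cR$. Polynomial approximation on $B$ and the equivalence of norms on polynomials then give
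\begin{equation}\label{poinc}
\|\varphi(z+R\,\cdot)\|_{H^s(B_3)}\le C\big(R^{-d/2}\|\varphi\|_{L^2(B\cap D)}+R^\nu|\varphi|_{s,B}\big).
\end{equation}
We write $|\varphi|_s$ for the seminorm on $\R^d$. It satisfies $|\varphi|_s^2\le C\Q(\varphi)$.

Let $\psi\in H^s$ be supported in a ball of radius $R$, and put $\tilde\psi=\int G_y\psi(y)\,d\eta(y)$. Since $\|G_y\|_D^2=h(y)\le C$ on $D$, we have $\|\tilde\psi\|_D\le CR^{d/2}\|\psi\|_D$. Thus $\Q(\tilde\psi)=\jb{\psi,\tilde\psi}_D\le CR^{d/2}\|\psi\|_D^2$. From $\|\psi\|_D^2=\Q(\psi,\tilde\psi)$ and the Cauchy--Schwarz inequality,
\[
\|\psi\|_D^2\le CR^{d/2}\Q(\psi).
\]
Apply this to $\psi=R^{-d/2}\chi((\cdot-z)/R)\varphi$, where $\chi\in C_c^\infty(B_1)$ and $\int\chi^2=1$, and integrate over $z\in\R^d$. If $\theta\le1/R$, Plancherel's formula gives
\[
\|\varphi\|_D^2\le CR^{d/2}\Big(|\varphi|_s^2+R^{-2s}\|\varphi\|_{L^2(\R^d)}^2+\int\varphi^2dV\Big).
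\]
Now replace $\varphi$ by $\sum_i\zeta_i\varphi$. Here $(\zeta_i)$ is a smooth partition of unity on $D$ at scale $R$, supported in balls $B(z_i,2R)$, and $(z_i)$ is a maximal $R$-separated subset of $D$. Summing the squares of (\ref{poinc}) over the $z_i$, we obtain
\[
\|\varphi\|_D^2\le CR^{d/2}\big(\Q(\varphi)+R^{-2s}\|\varphi\|_D^2\big),
\]
with $C$ independent of $R$. Since $2s>d/2$, a large fixed $R$ gives the first inequality of (\ref{coer}).

If $\varrho(x)\le1/\ell$, the second inequality follows from (\ref{poinc}) with $R=\varrho(x)$. Otherwise it follows from $\|\varphi\|_{C^\gamma}^2\le C\theta^{-2\nu}\jb{L\varphi,\varphi}$, because $\theta$ is a fixed multiple of $\ell$.

Taking $\varphi=G_x$, for which $\Q(G_x)=G(x,x)$, gives the bounds on $h$ and $G(x,x)$. If $x\in\supp V$, then $h(x)=\rho(x)$, so $G(x,x)\ge c$. By (\ref{coer}), $G_x\ge c/2$ on a ball of fixed radius around $x$. Since $\int G_x^2\,dV\le G(x,x)\le C$, this ball has bounded mass. A covering argument gives the last inequality. $\blacksquare$

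\subsection{Proof of Theorem \ref{bulk}: the weak convergence}

Consider budgets $T_n\to\infty$, and points of the rescaled domains whose distance to the boundary tends to infinity. We translate these points to the origin and usually omit the index $n$. Along a subsequence, $\rho$ and $\eta$ tend locally uniformly to positive constants $\rho_0$ and $\eta_0$. Define $v_0>0$ by
\begin{equation}\label{v0}
\rho_0=\frac{\eta_0}{(2\pi)^d}\int\frac{d\omega}{(|\omega|^{2s}+v_0)^2}=c_0\,\eta_0\,v_0^{-\frac{4\nu+d}{2\nu+d}},
\end{equation}
where $c_0$ depends only on $\nu$ and $d$.

We use (\ref{ident}) with $V_1=V$ and $V_2=v_0\,dx$ on the whole of $\R^d$. Then $G_2(x,y)=K(x-y)$ with $\hat K=((\theta^2+|\omega|^2)^s+v_0)^{-1}$. The function $K$ is bounded in $H^s$ and converges in $L^2$ as $\theta\to0$. So $h_2$ is bounded and tends to $\rho_0$ locally uniformly. By Plancherel's formula,
\begin{equation}\label{planch}
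\int\|\psi G_{2,y}\|_{H^s}^2\,d\eta(y)\le C\|\psi\|_{H^s}^2\qquad\text{for all }\psi\in H^s .
\end{equation}

Add the two identities (\ref{ident}) with $\varphi=w^2X_y$. The left side is at least
\[
2\jb{wLw^{-1}(wX_y),wX_y}+v_0\|wX_y\|_{L^2}^2\ge c\|wX_y\|_{H^s}^2,
\]
once $\kappa$ is fixed small enough in Lemma \ref{L}(c). The right side is $\int w^2(G_{2,y}^2-G_y^2)\,dW$. Integrating in $y$, and using $h=\rho$ on $\supp V$, we find
\[
c\int\|wX_y\|_{H^s}^2\,d\eta(y)\le\int w^2(h_2-\rho)\,dV+v_0\int w^2(h-h_2)\,dx .
\]
The first integral on the right tends to zero, by (\ref{mass}) and $2a>d$. In the second, $h\le\rho$ on $D$, $h\le C\jb x^{2\nu}$ everywhere, and $2a>2\nu+d$. Its upper limit is therefore at most zero. We conclude that
\begin{equation}\label{X0}
\int\|wX_y\|_{H^s}^2\,d\eta(y)\longrightarrow0 .
\end{equation}

This has three consequences. First, $\sqrt h-\sqrt{h_2}\to0$ locally uniformly, so $u\to0$ locally uniformly. As $|u|\le C\jb x^{2s-d}$, it follows that
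\begin{equation}\label{u0}
\sup_x\ \jb x^{\frac12-2s}|u(x)|\longrightarrow0 .
\end{equation}

Second, Lemma \ref{L}(c) and (\ref{mass}) give $|\Q(X_y,\psi)|\le C\|wX_y\|_{H^s}\|w^{-1}\psi\|_{H^s}$. For $\varphi\in C_c^\infty$, we then get from (\ref{ident}), (\ref{planch}) and (\ref{X0}) that
\[
\int\varphi h_2\,dW=\int\Q(X_y,\varphi G_{2,y})\,d\eta(y)\longrightarrow0 .
\]
Hence $V\to v_0\,dx$ vaguely.

Third, put $N(y)=\sup_x\jb x^{-a}\|G_y\|_{C^\gamma(B(x,1))}$, which is at most $C\|wG_y\|_{H^s}$. By (\ref{coer}), (\ref{X0}) and (\ref{planch}) with $\psi=w$,
\begin{equation}\label{N}
\sup_DN\le C,\qquad\int N^2\,d\eta\le C .
\end{equation}

\subsection{Proof of Theorem \ref{bulk}: the obstacle equation}

Put $\lambda=2\rho V=2hV$ and $f_0=2\rho_0v_0$. Define the distribution $f$ by
\begin{equation}\label{obst}
Lu=\lambda-f .
\end{equation}
By (\ref{green}), $\int G_y\,LG_y\,d\eta(y)=G(x,x)\eta1_D-hV$. Therefore
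\begin{equation}\label{f}
f=2G(x,x)\eta1_D-L\rho+\int\big(L(G_y^2)-2G_y\,LG_y\big)\,d\eta(y).
\end{equation}
We show that $f$ is more regular than $\lambda$, by a splitting of frequencies in the manner of Bony \cite{Bo}.

Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\omega)$, where $\chi\in C_c^\infty(B_2)$ is radial and equals one on $B_1$. Let $\Delta_j=S_j-S_{j-1}$. Put $\Phi_j^M(x)=2^{jd}\jb{2^jx}^{-M}$ and
\[
\mathcal M(x,t)=\sup_{t'\ge t}\ t'^{-d}\lambda(B(x,t')),
\]
which is finite for $t>0$ by (\ref{mass}).

\begin{lem}\label{freg}
For $j\ge4$ and $x\in B_3$,
\begin{equation}\label{LP}
|\Delta_jf(x)|\le C2^{-j\gamma}\big(1+\Phi_j^{d+1}*\lambda(x)\big).
\end{equation}
Moreover $f\in L^1(B_3)$, and there is a sequence $\epsilon_n\to0$ such that
\begin{equation}\label{avg}
t^{-d}\int_{B(x_0,t)}|f-f_0|\le\epsilon_n\big(1+\mathcal M(x_0,t)\big)\qquad\text{for }x_0\in B_1,\ 0<t\le2 .
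\end{equation}
\end{lem}

\emph{Proof.} For $j\ge1$ and any $M$, the kernels of $\Delta_j$, $2^{-2sj}L\Delta_j$ and $2^{2sj}L^{-1}\Delta_j$ have integral zero and are bounded by $C_M\Phi_j^M$. Call $\psi_j$ and $\Psi_j$ the kernels of $\Delta_j$ and $L\Delta_j$. For $g=G_y$,
\begin{align*}
\Delta_j\big(L(g^2)-2gLg\big)(x)={}&\int\Psi_j(x-z)\,(g(z)-g(x))^2\,dz\\
&-2\int\psi_j(x-z)\,(g(z)-g(x))\,Lg(dz).
\end{align*}
Let $g^\flat=S_{j-4}g$, and write
\[
(g-g(x))^2=(g^\flat-g(x))^2+(g-g^\flat)\,(g+g^\flat-2g(x)).
\]
The first term on the right has its spectrum in $|\omega|\le2^{j-2}$, so $\Psi_j$ annihilates it. For the other factors we have, when $x\in B_3$,
\begin{gather*}
|g(z)-g(x)|+|g^\flat(z)-g(x)|\le CN(y)\,2^{-j\gamma}\jb{2^j(z-x)}^{a+1},\\
|g-g^\flat|\le\sum_{i\ge j-3}|L^{-1}\Delta_iLg|\le C_M\sum_{i\ge j-3}2^{-2si}\,\Phi_i^M*|Lg| .
\end{gather*}
Also $\Phi_j^M*\Phi_i^M\le C_M\Phi_j^M$ for $i\ge j-3$ and $M>d$. Hence, for every $M$,
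\[
\big|\Delta_j\big(L(g^2)-2gLg\big)(x)\big|\le C_MN(y)\,2^{-j\gamma}\,\Phi_j^M*|Lg|(x).
\]
By (\ref{green}), $|Lg|\le\delta_y+N(y)\jb{\cdot}^aV$. We take $M=d+1+a$, integrate in $y$ and use (\ref{N}). This proves (\ref{LP}) for the last term of (\ref{f}). The first term of (\ref{f}) is bounded on $\R^d$, and bounded in $C^\gamma(B_4)$ by Lemma \ref{apriori}. All derivatives of $\rho$ are bounded. So the first two terms contribute $O(2^{-j\gamma})$, and (\ref{LP}) follows.

By (\ref{LP}) and (\ref{mass}), the series $f=S_Jf+\sum_{j>J}\Delta_jf$ converges in $L^1(B_3)$. With $t'=\max(t,2^{-j})$ we have $t^{-d}1_{B_t}*\Phi_j^{d+1}\le Ct'^{-d}\jb{\cdot/t'}^{-d-1}$. So the average of $\Phi_j^{d+1}*\lambda$ over $B(x_0,t)$ is at most $C\mathcal M(x_0,t)$. The left side of (\ref{avg}) is thus at most
\[
C\sup_{B_3}|S_Jf-f_0|+C2^{-J\gamma}\big(1+\mathcal M(x_0,t)\big).
\]
For fixed $J$, $S_J\lambda\to f_0$ uniformly on $B_3$, by vague convergence and (\ref{mass}). Also $S_JLu\to0$ uniformly on $B_3$, by (\ref{u0}) and Lemma \ref{L}(a). Letting $J$ tend to infinity slowly with $n$ gives (\ref{avg}). $\blacksquare$

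\subsection{Proof of Theorem \ref{bulk}: the vanishing of $u$}

We enlarge $\epsilon_n$ so that it also bounds the supremum in (\ref{u0}).

\paragraph{A bound on the averages of $\lambda$.} Suppose that $x_0\in B_1$ and $0<r\le1$ satisfy
\begin{equation}\label{star}
|u(x_0+z)|\le Cr^{2s}+C\epsilon_n\min\big(|z|^{2s+1},|z|^{2s-\frac12}\big)\qquad\text{for all }z\in\R^d .
\end{equation}
We claim that for large $n$, uniformly in $x_0$ and $r$,
\begin{equation}\label{morrey}
\mathcal M(x_0,r)\le C .
\end{equation}
Take $\phi\in C_c^\infty(B_2)$ with $\phi\ge1_{B_1}$, and test (\ref{obst}) with $\phi_t(\cdot-x_0)$ for $r\le t\le1$. By Lemma \ref{L}(a) and (\ref{star}), the term $Lu$ contributes at most $C(r/t)^{2s}+C\epsilon_n$. Using (\ref{avg}) for $f$, we get
\[
t^{-d}\lambda(B(x_0,t))\le C+C\epsilon_n\mathcal M(x_0,r).
\]
For $t\ge1$ the same bound holds by (\ref{mass}). Taking the supremum over $t\ge r$ proves (\ref{morrey}).

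\paragraph{The choice of a point.} We now show that $u=0$ on $B_{1/2}$ for large $n$. Otherwise, along a subsequence, $u(x_*)>0$ at some $x_*\in B_{1/2}$. We move to a better point as in Ekeland's principle \cite{Ek}.

Let $q=2s+1$ and $e=\max_{\bar B_3}u^{1/q}$, so that $e^q\le C\epsilon_n$. Let $x_0$ maximize $u(x)^{1/q}-2e|x-x_*|$ over $\bar B_3$. The maximum is positive, so $u(x_0)>0$ and $|x_0-x_*|<1/2$. By the triangle inequality,
\[
u(x)^{1/q}\le u(x_0)^{1/q}+2e|x-x_0|\qquad\text{on }B_3 .
\]
Put $r=u(x_0)^{1/(2s)}$, which tends to zero. The last inequality gives (\ref{star}) for $|z|\le2$, and (\ref{u0}) gives it for $|z|>2$. Thus (\ref{morrey}) holds.

\paragraph{The second change of scale.} Put $U_n(x)=r^{-2s}u(x_0+rx)$, $F_n(x)=f(x_0+rx)$ and $\Lambda_n(A)=r^{-d}\lambda(x_0+rA)$. Then
\[
(r^2\theta^2-\Delta)^sU_n=\Lambda_n-F_n,\qquad U_n\Lambda_n=0,\qquad U_n(0)=1 .
\]
By (\ref{morrey}), $\Lambda_n(B_R)\le CR^d$ for $R\ge1$. By (\ref{avg}) and (\ref{morrey}), $F_n\to f_0$ in $L^1_{\rm loc}$. By (\ref{star}),
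\begin{equation}\label{tail}
|U_n(x)|\le C+C\epsilon_nr|x|^{2s+1},\qquad\int_{|x|>R}\frac{|U_n(x)|}{|x|^{d+2s}}\,dx\le CR^{-2s}+C\epsilon_n .
\end{equation}
Lemma \ref{L}(b) shows that $U_n$ is bounded in $H^s_{\rm loc}$. Along a subsequence, $U_n\to U$ locally uniformly and $\Lambda_n\to\Lambda$ vaguely. The second bound of (\ref{tail}) and Lemma \ref{L}(a) let us pass to the limit in the equation:
\[
(-\Delta)^sU=\Lambda-f_0\ \text{ on }\R^d,\qquad\Lambda\ge0,\qquad U\Lambda=0,\qquad0\le U\le C,\qquad U(0)=1 .
\]

\paragraph{The limit problem has no solution.} Since $U$ is bounded, testing the equation with translates of a bump shows that $\Lambda$ is uniformly bounded on unit balls. By Lemma \ref{L}(b), so is the $H^s$ norm of $U$. Hence $wU\in H^s$ for every $\kappa>0$. Multiply the equation by $w$ and pair it with $wU$. As $U\Lambda=0$ and $U\ge U^2/C$,
\[
\jb{w(-\Delta)^sw^{-1}(wU),wU}=-f_0\int w^2U\le-c\|wU\|_{L^2}^2,
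\]
with $c$ independent of $\kappa$. For small $\kappa$, Lemma \ref{L}(c) forces $wU=0$. This contradicts $U(0)=1$. So $u=0$ on $B_{1/2}$ for large $n$.

\subsection{Proof of Theorem \ref{bulk}: the density}

Since $u$ vanishes on $B_{1/2}$, (\ref{star}) holds for every $x_0\in B_{1/4}$ and every $r\in(0,1]$. By (\ref{morrey}), $\Phi_j^{d+1}*\lambda\le C$ on $B_{1/4}$ for all $j$. By (\ref{LP}) the function $f$ is continuous there, and by (\ref{avg}) it satisfies $|f-f_0|\le C\epsilon_n$.

On $B_{1/4}$, $Lu$ is the integral of $u$ against the kernel of $L$ away from its singularity. It is continuous and $O(\epsilon_n)$ by (\ref{u0}). So $V=(f+Lu)/(2\rho)$ has a continuous density on $B_{1/4}$, which tends uniformly to $v_0$.

The sequence of budgets and points was arbitrary. By (\ref{v0}), we have proved the following. For every $\epsilon'>0$ there is $R'$ such that, for large $T$, the measure $V$ has a continuous density at distance more than $R'$ from the boundary, and this density lies between $(1-\epsilon')v(\ell x)$ and $(1+\epsilon')v(\ell x)$. Here, in the original variables,
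\[
v=\big(c_0\,\eta/\sigma_\varepsilon^2\big)^{\frac{2\nu+d}{4\nu+d}} .
\]
By (\ref{mass}), the remaining layer has $V$-mass $O(\ell^{1-d})$. Since $\epsilon'$ is arbitrary, (\ref{scaled}) gives
\begin{equation}\label{ell}
T\ell^{2\nu+d}=\ell^d\int\rho\,dV\longrightarrow A=\int\sigma_\varepsilon^2v\,dx,
\end{equation}
the last integral being over the original domain. In the original variables, the density of $\mu_T$ outside the layer is therefore within a factor $1\pm\epsilon'$ of $\sigma_\varepsilon^2v/(T\ell^{2\nu+d})$, which tends uniformly to $\sigma_\varepsilon^2v/A=\pi_\infty$. A layer of width $O(\ell)$ has $\mu_T$-mass $O(\ell)$, and $\ell$ is of order $T^{-1/(2\nu+d)}$. This proves Theorem \ref{bulk}. $\blacksquare$

\section{Proof of Theorem \ref{edge}}\label{B}

Here $d=1$ and $L=(\partial+\theta)^2(\partial-\theta)^2$. We first show that the error variance does not increase as one reaches the first site from outside.

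\begin{lem}\label{sign}
If a finite measure $V$ has compact support in $[b,\infty)$, then $\partial_1G(b,b)\le0$.
\end{lem}

\emph{Proof.} By approximation and reflection, it suffices to consider finitely many sites, all at or to the left of a point $x$. Let $(S_{ij})_{i,j=0,1}$ be the conditional covariance matrix of $(Z(x),Z'(x))$, and let $\Gamma=S_{11}-\theta^2S_{00}$. We prove that $S_{01}\ge0$ and $\Gamma\ge0$, moving $x$ from left to right and adding each site when it is reached.

Before the first site, $S_{01}=\Gamma=0$. An observation at $x$ replaces $S$ by a convex combination of $S$ and $\mathrm{diag}(0,S_{11}-S_{01}^2/S_{00})$, which preserves both signs. To the right of the sites already added, the predictor has the form $\hat Z(x)=(P+Qx)e^{-\theta x}$ with random $P,Q$. There $S_{01}=-\mathbb E[\hat Z\hat Z']$, and
\[
\Gamma=\mathbb E[\theta^2\hat Z^2-\hat Z'^2]=e^{-2\theta x}\,\mathbb E[2\theta PQ-Q^2+2\theta Q^2x],\qquad S_{01}'=\Gamma-2\theta S_{01}.
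\]
Both signs are again preserved as $x$ increases. $\blacksquare$

\medskip
We use the rescaled variables of Appendix \ref{A}, without translation, so that $D=[0,1/\ell]$. Let $m=V\{0\}$ and $b=\inf(\supp V\setminus\{0\})$. Both are bounded, by (\ref{mass}) and Theorem \ref{bulk}. It is enough to prove that $mb\ge c$ for large $T$. Indeed, $m$ and $b$ are then bounded below, and (\ref{ell}) turns them into a mass and a length of order $T^{-1/4}$. The other endpoint is treated in the same way.

Suppose that $mb\to0$ along a sequence $T\to\infty$. The function $u$ is of class $C^2$ and has a minimum at each interior point of $D$ that lies in $\supp V$. Hence $u''(b)\ge0$, that is,
\begin{equation}\label{h2}
\|G_b'\|_D^2+\jb{G_b,G_b''}_D=\tfrac12h''(b)\le\tfrac12\rho''(b)\longrightarrow0,
\end{equation}
where $G_b'=\partial_1G(b,\cdot)$ and $G_b''=\partial_1^2G(b,\cdot)$.

The function $\psi=G_b'$ represents the functional $\varphi\mapsto\varphi'(b)$ for $\Q$, so $\Q(\psi)=\psi'(b)$. By (\ref{coer}) and (\ref{poinc}), $\Q(\psi)$, $\|\psi\|_D$ and $\|\psi\|_{H^2(b,b+1)}$ are bounded. Testing with a translate of a fixed bump $\varphi$ such that $\varphi'(b)=1$, and using (\ref{mass}), gives $\Q(\psi)\ge1/\Q(\varphi)\ge c$. The interpolation inequality
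\[
|\psi'(b)|\le C\|\psi\|_{L^2(b,b+1)}^{1/4}\|\psi\|_{H^2(b,b+1)}^{3/4}
\]
now shows that the first term of (\ref{h2}) is at least $c>0$.

For the second term, integrate (\ref{green}) from $-\infty$. For $0\le x\le b$ and $y\in D$,
\[
(\partial_x-\theta)^2G(x,y)=(x-y)_+e^{-\theta(x-y)}-m\,x\,e^{-\theta x}G(0,y).
\]
Recall that $\theta\to0$ and $mb\to0$. With $x=b$, this identity gives $G_b''=(b-\cdot)_++o(1)$ in $L^2(d\eta)$. With $y=b$, it gives $\partial_x^2G(x,b)=o(1)$ uniformly on $[0,b]$. Therefore
\[
\jb{G_b,G_b''}_D=\int_0^b(b-y)\big[G(b,b)-(b-y)\,\partial_1G(b,b)\big]\,d\eta(y)+o(1).
\]
Along a subsequence, either $b\to0$ or $m\to0$. In the first case the integral tends to zero. In the second, removing the atom at $0$ adds $mG(x,0)G(0,y)/(1-mG(0,0))$ to $G(x,y)$, which changes $\partial_1G(b,b)$ by $o(1)$. Lemma \ref{sign} then gives $\partial_1G(b,b)\le o(1)$. In both cases $\liminf\jb{G_b,G_b''}_D\ge0$, which contradicts (\ref{h2}). $\blacksquare$

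\end{document}
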